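# A Common Framework for the Eventual Periodicity of the Gilbert, Frank–Wolfe and SMO Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the zigzag of Gilbert's algorithm, and of the Frank–Wolfe method with exact line search, is almost always a limit cycle. For every polytope, almost every strongly convex quadratic objective and every starting point, either the iterates enter the optimal face or the selected vertices end up repeating one of finitely many cycles. The proof rests on a periodicity theorem for greedy projections onto inconsistent constraints, which also gives limit cycles for SMO on almost every minimal non-separable sample. For the GSK algorithm, periodicity fails on an open set of separable samples.

## 1 Introduction

Let $\mathcal S=\{(X_i,y_i)\}$ be a sample of $N$ distinct patterns $X_i\in\mathbb R^d$ with labels $y_i=\pm1$, and let $C_\pm$ be the convex hulls of its two classes. The Nearest Point Problem (NPP) asks for the points $W_\pm\in C_\pm$ that minimize $\|W_+-W_-\|$. It is the case $P=C_+-C_-$, $f(W)=\frac12\|W\|^2$ of

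$$\min_{W\in P} f(W), \tag{1}$$

where $P$ is a polytope and $f$ is smooth and strongly convex. Gilbert's algorithm [1] is the corresponding case of the Frank–Wolfe (FW) method with exact line search [2]. A closely related problem is the hard-margin SVM dual

$$\min\ \tilde{\mathcal D}(\alpha)=\tfrac12\Big\|\sum_i\alpha_iy_iX_i\Big\|^2-\sum_i\alpha_i\quad\text{s.t.}\quad\sum_i\alpha_iy_i=0,\ \ \alpha\ge0 .$$

López and Dorronsoro [3] showed by a single argument that the weight vectors of GSK [4], MDM and SMO [5] converge on separable samples. Their argument does not describe how the optimum is approached, nor what SMO does without separability.

When the optimum lies on a proper face, FW typically zigzags among the vertices of that face and converges slowly [6, 7]. For steepest descent, the zigzag was described by Akaike [8], who showed that the search directions approach a cycle of length two. We know of no such description for FW once the optimal face has dimension two or more, although repeated updates have been used heuristically to speed up SVM training [9, 10]. For general smooth convex objectives the FW iterates may even fail to converge [11].

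Our main result, Theorem 2, gives this description for every polytope and for almost every quadratic perturbation of any convex $C^3$ objective. The zigzag is eventually periodic, and $t(f(W^t)-f(W^*))$ tends to one of finitely many constants. Moreover, an average of the vertices in a single cycle has error $O(t^{-4})$. Theorem 3 gives limit cycles for SMO in the non-separable case. Theorem 4 shows that updating the two hulls separately, as GSK does, can destroy periodicity in a robust way.

We reduce both FW and SMO to the maximal residual relaxation method [12] for an inconsistent system. Projections in a prescribed cyclic order have a limit cycle [13], but for the greedy order the results we know only bound the iterates [14, 15]. The greedy method is a piecewise contraction, and typical periodicity of such maps has been proved in other settings [16, 17, 18]. From that literature we borrow the plan of weighing the number of itineraries against the contraction rate. Our maps, however, are neither invertible nor conformal, and their partition cannot be perturbed freely. Non-conformal piecewise contractions can even have positive entropy [19].

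The proof has three steps: 1) to show, by letting the metric degenerate, that no nontrivial tie holds for all metrics; 2) to deduce by recurrence that near ties are rare, so that there are few itineraries; 3) to conclude that, for almost every metric, near ties eventually stop and each choice is determined by finitely many preceding ones.

Section 2 reviews the algorithms and introduces the common model. Section 3 contains the proofs, and Section 4 discusses what remains open.

## 2 Algorithms and a Common Model

At step $t$, FW selects a vertex $V^t$ of $P$ that minimizes $\nabla f(W^t)\cdot V$, breaking ties arbitrarily, and sets

$$W^{t+1}=(1-\lambda^t)W^t+\lambda^tV^t, \tag{2}$$

where $\lambda^t\in[0,1]$ minimizes $f(W^{t+1})$. The coefficients $\alpha^t$ that express $W^t$ in terms of the vertices are updated by the same convex combination. We take $f$ of class $C^3$ with positive definite Hessian. It is classical that $W^t$ tends to the minimizer $W^*$, and does so linearly if $W^*$ is in the relative interior of $P$ [2, 7]. In NPP each vertex of $P$ is the difference of a unique pair of patterns, and Gilbert's algorithm moves $W_+^t$ and $W_-^t$ towards them with the same $\lambda^t$.

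GSK moves only one of the two points. It assigns to a pattern $X_i$ of class $\pm$ the gap $\Delta_i=y_iW^t\cdot(W^t_\pm-X_i)$ and selects a pattern with the largest gap. It then moves $W_\pm^t$ towards that pattern with step $\lambda^t=\min\{1,\Delta_i/\|W^t_\pm-X_i\|^2\}$.

SMO works with $W^t=\sum_i\alpha_i^ty_iX_i$. It takes the index $L$ that minimizes $W^t\cdot X_i-y_i$ over $\{i:y_i=1\text{ or }\alpha^t_i>0\}$, and the index $U$ that maximizes it over $\{i:y_i=-1\text{ or }\alpha^t_i>0\}$. Ties go to the smallest index. Write

$$\tilde\Delta^t=(y_L-y_U)-(X_L-X_U)\cdot W^t .$$

SMO adds $\mu$ to $y_L\alpha_L$ and subtracts it from $y_U\alpha_U$, so that $W^{t+1}=W^t+\mu(X_L-X_U)$. Here $\mu$ is the largest value not exceeding $\tilde\Delta^t/\|X_L-X_U\|^2$ that keeps $\alpha\ge0$. We call the step *clipped* if it leaves one of the two coefficients at zero. When $\tilde\Delta^t>0$ every step decreases $\tilde{\mathcal D}$. An unclipped step decreases it by at least $(\tilde\Delta^t)^2/(2D^2)$, where $D$ is the diameter of the sample [3].

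We now describe the common model. Let $I$ be a finite ordered set, and let $r_i(g)=b_i-a_i\cdot g$, $i\in I$, be affine functions on $\mathbb R^m$ with $a_i\neq0$. A set $J\subset I$ is *inconsistent* if the $r_i$, $i\in J$, have no common zero. We assume:

- **(H1)** There is $\rho>0$ such that $\max_ir_i(g)\ge\rho(1+\|g\|)$ for all $g$.
- **(H2)** If $J$ is inconsistent, the $a_i$, $i\in J$, span $\mathbb R^m$.

Let $\mathcal P$ be the cone of symmetric positive definite $m\times m$ matrices, with Lebesgue measure. For $Q\in\mathcal P$, the map

$$T_i(g)=g+\frac{r_i(g)}{a_i\cdot Qa_i}\,Qa_i \tag{3}$$

is the orthogonal projection onto $\{r_i=0\}$ for the norm $\|g\|_Q^2=g\cdot Q^{-1}g$.

After a projection $T_k$, two residuals are necessarily tied if their difference is a multiple of $r_k$. We write $\Phi_k$ for the set of differences $r_i-r_j$ that are *not* multiples of $r_k$. An index $i$ is *greedy at $g$ after $k$* if it maximizes $r_i(g)$ and $r_j-r_i\in\Phi_k$ for every $j<i$. This is a closed condition on $g$. Forced ties are thus broken by the order of $I$, and other ties are broken freely.

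A *run* is a sequence $(g^t,i_t)$ such that $i_t$ is greedy at $g^t$ after $i_{t-1}$ and

$$g^{t+1}=T_{i_t}(g^t)+o(1+\|g^t\|)\qquad\text{as }t\to\infty. \tag{4}$$

## 3 Periodicity

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 3.1 Periodicity of Greedy Projections

We first show that runs cannot dwell on consistent subsystems.

**Proposition 1.** *For each $Q$ there is an $\ell$ such that every run is bounded and, from some time on, any $\ell$ consecutive indices of the run form an inconsistent set.*

*Proof.* From (3),

$$\|T_ig\|_Q^2=\|g\|_Q^2+\frac{b_i^2-(a_i\cdot g)^2}{a_i\cdot Qa_i}.$$

If $i$ maximizes $r_i(g)$, then (H1) gives $(a_i\cdot g)^2\ge\rho^2\|g\|^2/2-b_i^2$. Hence $\|T_ig\|_Q\le\theta\|g\|_Q+C$ with $\theta<1$. By (4), $\limsup\|g^t\|_Q\le C/(1-\theta)$ for every run, and the errors in (4) tend to zero.

For each consistent $J$ fix a common zero $g_J$. If $i\in J$ maximizes $r_i(g)$, then

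$$\|T_ig-g_J\|_Q^2=\|g-g_J\|_Q^2-\frac{r_i(g)^2}{a_i\cdot Qa_i}\le\|g-g_J\|_Q^2-c .$$

So the number of consecutive late steps that use only indices in $J$ has a bound independent of the run. □

Let $\Omega_\ell$ be the set of left-infinite sequences $\omega=(\dots,i_{-2},i_{-1})$ in which any $\ell$ consecutive indices are inconsistent. It is compact in the product topology. We call the elements of $\bigcup_\ell\Omega_\ell$ *pasts*. The shift $\sigma$ deletes the last index of a past. For a finite word $w$, let $T_w$ be the composition of its projections, applied from left to right. Define

$$G_\omega(Q)=\lim_{n\to\infty}T_{i_{-1}}\circ\dots\circ T_{i_{-n}}(0).$$

**Proposition 2.** *Given $\ell$ and $Q_0\in\mathcal P$, there is a complex neighborhood of $Q_0$ on which the $G_\omega$, $\omega\in\Omega_\ell$, are well defined, holomorphic and uniformly bounded. There is also $\theta<1$ such that, on this neighborhood,*

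$$\|G_\omega(Q)-G_{\omega'}(Q)\|\le C\theta^n \tag{5}$$

*whenever $\omega,\omega'\in\Omega_\ell$ share their last $n$ indices.*

*Proof.* Let $w$ be an inconsistent word of length $\ell$. At $Q_0$, the linear part of $T_w$ is a product of orthogonal projections. It preserves the norm of a vector only if every factor fixes that vector, and by (H2) the vector is then zero. Hence $T_w$ is a strict contraction.

There are finitely many such words, and (3) is rational in $Q$, so the contraction persists on a complex neighborhood. There $T_{i_{-1}}\circ\dots\circ T_{i_{-n}}$ has Lipschitz constant at most $C\theta^n$. The limit therefore exists uniformly, and all the claims follow. □

In particular, each $G_\omega$ is real analytic on the connected set $\mathcal P$. If $\omega$ ends in $k$, then $r_k(G_\omega(Q))=0$ for all $Q$. We show next that this is the only affine identity that $G_\omega$ satisfies.

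**Proposition 3.** *Let $\omega\in\Omega_\ell$ end in $k$, and let $\varphi$ be an affine function with $\varphi(G_\omega(Q))=0$ for all $Q\in\mathcal P$. Then $\varphi$ is a multiple of $r_k$.*

*Proof.* The indices that occur infinitely often in $\omega$ form an inconsistent set. The span of their residuals therefore contains the constant 1 and, by (H2), all affine functions. Complete $r_k$ to a basis $r_k,r_{j_1},\dots,r_{j_m}$ with such residuals.

Let $B$ consist of all but one of $j_1,\dots,j_m$. The vectors $a_i$, $i\in B\cup\{k\}$, are independent. Otherwise (H2) would give their residuals a common zero, and these residuals would be dependent too. So they have a unique common zero $\bar g$. The omitted basis function is nonzero at $\bar g$, since the basis spans the constants.

It suffices to prove that $\bar g$ is a limit of points $G_\omega(Q)$. Indeed, $\varphi(\bar g)=0$ then shows that the coefficient of the omitted function in $\varphi$ is zero, and any of the $r_{j_l}$ may be omitted.

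Let $q$ be a unit vector orthogonal to the $a_j$, $j\in B$, and put $J=\{i:a_i\cdot q=0\}$. Then $k\notin J$. By (H2), $J$ is consistent, so each $r_i$, $i\in J$, is a linear combination of the $r_j$, $j\in B$, and vanishes at $\bar g$. Take

$$Q=\mathrm{Id}+(M^2-1)qq^T,\qquad M\to\infty,$$

and use the coordinates $z=Q^{-1/2}(g-\bar g)$. Then $T_i$ is the Euclidean projection onto $\{n_i\cdot z=\beta_i\}$, where

$$n_i=\frac{Q^{1/2}a_i}{\|Q^{1/2}a_i\|},\qquad\beta_i=\frac{r_i(\bar g)}{\|Q^{1/2}a_i\|}.$$

For $i\in J$ we have $n_i=a_i/\|a_i\|$ and $\beta_i=0$. For $i\notin J$ we have $n_i\to\pm q$ and $\beta_i=O(1/M)$.

For $t\le0$, let $z_t$ represent $G_{\sigma^{-t}\omega}(Q)$. We claim that the $z_t$ are bounded uniformly in $M$. We have

$$\|z_{s+1}\|^2=\|z_s\|^2-(n_{i_s}\cdot z_s)^2+\beta_{i_s}^2,\qquad\|z_{s+1}-z_s\|\le|n_{i_s}\cdot z_s|+|\beta_{i_s}| .$$

On a window $t\le s<t+\ell$, put $\xi=\max_s|n_{i_s}\cdot z_s|$. The second relation gives $|n_{i_s}\cdot z_t|\le\ell(\xi+C/M)$. On the other hand, the $a_{i_s}$ span $\mathbb R^m$, $\|Q^{1/2}z_t\|\ge\|z_t\|$ and $\|Q^{1/2}a_i\|\le CM$, so that $\max_s|n_{i_s}\cdot z_t|\ge c\|z_t\|/M$. Hence $\xi^2\ge(c\|z_t\|^2-C)/M^2$, and the first relation gives

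$$\|z_{t+\ell}\|^2\le(1-c/M^2)\|z_t\|^2+C/M^2 .$$

The supremum of $\|z_t\|^2$ is finite by Proposition 2, so it is at most $C/c$. This proves the claim.

For fixed $n$ it follows that $z_0=\Pi_{-1}\cdots\Pi_{-n}z_{-n}+o(1)$ as $M\to\infty$. Here $\Pi_s$ is the orthogonal projection onto $a_{i_s}^\perp$ if $i_s\in J$, and onto $q^\perp$ otherwise. The normals $q$ and $a_j$, $j\in B$, all occur infinitely often, and they span $\mathbb R^m$.

These products tend to zero, by a classical argument [20] that we recall. The norms of $x_n=\Pi_{-n}\cdots\Pi_{-1}x$ decrease, so $x_{n+1}-x_n\to0$. Suppose that $\bar x\ne0$ is a cluster point, and take a late $x_n$ very close to it. Projections that fix $\bar x$ do not increase the distance to it. Some later projection does not fix $\bar x$, and the first such projection makes a step whose length is bounded below. This is a contradiction. So $x_n\to0$ for every $x$, and by transposition $\|\Pi_{-1}\cdots\Pi_{-n}\|\to0$.

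Thus $z_0\to0$ as $M\to\infty$, and the component of $G_\omega(Q)-\bar g$ orthogonal to $q$ tends to zero. Since $a_k\cdot(G_\omega(Q)-\bar g)=0$ and $a_k\cdot q\neq0$, so does the component along $q$. □

For a past ending in $k$, define its *margin* by

$$\delta(\omega,Q)=\min_{\varphi\in\Phi_k}|\varphi(G_\omega(Q))|,$$

with $\delta=1$ if $\Phi_k$ is empty. It is continuous on $\Omega_\ell\times\mathcal P$. Small margins turn out to be rare along every past.

**Proposition 4.** *Almost every $Q_0$ has the following property. For all $\ell$ and $\eta>0$ there are $\varepsilon>0$ and $n_0$ such that, for $\omega\in\Omega_\ell$ and $n\ge n_0$, at most $\eta n$ of the pasts $\sigma\omega,\dots,\sigma^n\omega$ have margin at most $\varepsilon$ at $Q_0$.*

*Proof.* There are countably many periodic pasts, and the zero set of a nonzero analytic function is null. By Proposition 3, for almost every $Q_0$ all periodic pasts have positive margin. Fix such a $Q_0$.

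Suppose the property fails for some $\ell$ and $\eta$. Take counterexamples with $\varepsilon\to0$ and $n\to\infty$, and a weak limit $\nu$ of the uniform distributions on $\sigma\omega,\dots,\sigma^n\omega$. Then $\nu$ is a $\sigma$-invariant probability on $\Omega_\ell$. It gives mass at least $\eta$ to each closed set $\{\delta\le\varepsilon\}$, and hence to $\{\delta=0\}$.

So there are $k$, $\varphi\in\Phi_k$ and an affine subspace $\mathcal A\subset\{\varphi=0\}$ such that

$$Y=\{\omega:\ \omega\text{ ends in }k,\ G_\omega(Q_0)\in\mathcal A\}$$

has positive mass. Choose $\mathcal A$ of minimal dimension.

By Poincaré recurrence, almost every $\omega\in Y$ returns to $Y$ infinitely often under $\sigma$. There are countably many words, so for some word $w$ of length at least $\ell$ the set of $\omega=\omega'w$ with $\omega,\omega'\in Y$ has positive mass. For these pasts,

$$G_\omega=T_w(G_{\omega'})\in\mathcal A\cap T_w(\mathcal A).$$

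Minimality gives $\mathcal A\subset T_w(\mathcal A)$, and comparing dimensions gives equality. The fixed point of the contraction $T_w$ therefore lies in $\mathcal A$. This fixed point is $G_{\dots www}(Q_0)$, and $w$ ends in $k$. So a periodic past has zero margin, a contradiction. □

Let $\Gamma_\ell(Q)$ be the compact set of those $\omega\in\Omega_\ell$ in which every $i_{-s}$ is greedy at $G_{\sigma^s\omega}(Q)$ after $i_{-s-1}$. We call $Q$ *regular* if $\delta(\omega,Q)>0$ for all $\ell$ and all $\omega\in\Gamma_\ell(Q)$. When the margin is positive, the greedy index is unique and is determined by $k$ and the signs of the functions in $\Phi_k$.

**Proposition 5.** *Almost every $Q\in\mathcal P$ is regular.*

*Proof.* Fix $\ell$ and a $Q_0$ as in Proposition 4. By a countable covering, it is enough to find a neighborhood of $Q_0$ in which the condition for this $\ell$ fails only on a null set.

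We first obtain a uniform sublevel estimate, by a compactness argument like the one used for analytic families in [21]. Consider the functions $\psi=\varphi\circ G_\omega$, where $\omega\in\Omega_\ell$ ends in some $k$ and $\varphi\in\Phi_k$. By Propositions 2 and 3 they form a compact family of nonzero holomorphic functions. Each has a nonzero directional derivative of some order $j\ge0$ at $Q_0$. By compactness and Cauchy's estimates, there are a real ball $\mathcal U_0$ around $Q_0$ and finitely many directions and orders such that each $\psi$ has one of these derivatives at least $c$ in modulus throughout $\mathcal U_0$.

If a function on an interval satisfies $|\psi^{(j)}|\ge c$ with $j\ge1$, then $\{|\psi|\le\tau\}$ has length at most $C_j(\tau/c)^{1/j}$ [22]. For $j=0$ this set is empty when $\tau<c$. Fubini's theorem thus gives $\kappa>0$ such that, for every $\psi$ in the family and every $\tau>0$,

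$$\operatorname{vol}\{Q\in\mathcal U_0:|\psi(Q)|\le\tau\}\le C\tau^\kappa. \tag{6}$$

Next we count itineraries. With $\theta$ as in (5), choose $\eta$ so small that

$$\sum_{j\le\eta n}\binom nj|I|^j\le C\theta^{-\kappa n/2}\quad\text{for all }n,$$

and take $\varepsilon$ from Proposition 4. Choose $K\ge1$ and a neighborhood $\mathcal U\subset\mathcal U_0$ of $Q_0$ such that

$$|\varphi(G_{\omega'}(Q))-\varphi(G_\omega(Q_0))|<\varepsilon$$

for all differences $\varphi=r_i-r_j$, all $Q\in\mathcal U$, and all $\omega,\omega'$ sharing their last $K$ indices. Then, among pasts with $\delta(\omega,Q_0)>\varepsilon$, the next greedy index depends only on the last $K$ indices, and not on $Q\in\mathcal U$.

Let $\mathcal W_n$ be the set of suffixes of length $n$ of the pasts in $\bigcup_{Q\in\mathcal U}\Gamma_\ell(Q)$. For $n\ge n_0$, such a word is determined by its first $K$ indices together with the positions and values of at most $\eta n$ others. Hence $|\mathcal W_n|\le C\theta^{-\kappa n/2}$.

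For each $w\in\mathcal W_n$ fix a past $\omega_w\in\Omega_\ell$ ending in $w$. Suppose that $Q\in\mathcal U$ and that some $\omega\in\Gamma_\ell(Q)$ has zero margin. If $w$ is its suffix of length $n$, then (5) gives $\delta(\omega_w,Q)\le C\theta^n$. By (6), the set of these $Q$ has volume at most

$$C|\mathcal W_n|\theta^{\kappa n}\le C\theta^{\kappa n/2}.$$

Letting $n\to\infty$ ends the proof. □

We shall also let the system vary. Among systems with the same inconsistent sets and the same forced ties, $G_\omega(Q)$ is jointly continuous in $\omega$, $Q$ and the $(a_i,b_i)$. Since each $\Omega_\ell$ is compact, regularity is a Borel condition on $(a_i,b_i,Q)$. This justifies the uses of Fubini's theorem below.

**Theorem 1.** *Assume (H1) and (H2). For every regular $Q$, and so for almost every $Q$, there are finitely many cycles of indices such that every run eventually repeats one of them. Moreover, $g^t$ approaches the unique periodic orbit of the corresponding projections.*

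*Proof.* Take $\ell$ from Proposition 1. Discard an initial part of the run, and extend the rest to the left by repeating its first $\ell$ indices. This gives pasts $\omega^t=(\dots,i_{t-1})\in\Omega_\ell$. Blocks of $\ell$ projections are strict contractions and the errors in (4) tend to zero, so

$$g^t-G_{\omega^t}(Q)\to0 .$$

Being greedy is a closed condition, so all cluster points of $\omega^t$ lie in $\Gamma_\ell(Q)$.

The margin has a positive minimum on $\Gamma_\ell(Q)$, and $\sigma$ maps this set into itself. By (5), there is a $K$ such that the last index of any past in $\Gamma_\ell(Q)$ is a fixed function of the $K$ preceding ones. For large $t$, the last $K+1$ indices of $\omega^{t+1}$ are those of a past in $\Gamma_\ell(Q)$. Hence $i_t$ is that same function of $i_{t-K},\dots,i_{t-1}$.

This is a deterministic recursion on a finite set, and it does not depend on the run. The first claim follows, and the second follows from the displayed limit and (5). □

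### 3.2 Periodicity of the Gilbert and Frank–Wolfe Algorithms

Let $F$ be the face of $P$ that contains $W^*$ in its relative interior. Let $E\cong\mathbb R^m$ be its direction space and $\pi$ the orthogonal projection onto $E$, so that $\pi\nabla f(W^*)=0$. For the vertices $V_i$ of $F$ set

$$a_i=V_i-W^*,\qquad b_i=1,\qquad H=\nabla^2f(W^*),\qquad Q=\pi H|_E .$$

We use three nondegeneracy conditions.

- **(N1)** $\nabla f(W^*)\cdot(V-W^*)>0$ for every vertex $V\notin F$.
- **(N2)** No affine hull of vertices of $F$ of dimension less than $m$ contains $W^*$.
- **(N3)** If $m\ge1$, then $Q$ is regular.

Suppose $m\ge1$. Then (H1) holds because $0$ is interior to the convex hull of the $a_i$. If some of the $a_i$ do not span $E$, then by (N2) their affine hull misses $0$, so a linear function equals 1 on it. This gives (H2). There are no forced ties: for $i\ne j$, the function $r_i-r_j$ is linear and nonzero, whereas $r_k(0)=1$.

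Put $h_t=\nabla f(W^*)\cdot(W^t-W^*)$ and, when these numbers are positive,

$$Z^t=\frac{W^t-W^*}{h_t},\qquad g^t=\frac{\pi\nabla f(W^t)}{h_t},\qquad\mu_t=\frac1{h_{t+1}}-\frac1{h_t}.$$

**Proposition 6.** *Assume (N1) and (N2). Either $W^t\in F$ for all large $t$, or $m\ge1$ and, from some time on, $V^t=V_{i_t}$ and $(g^t,i_t)$ is a run. In the second case,*

$$g^t=\pi HZ^t+o(1),\qquad\mu_t=\frac{r_{i_t}(g^t)}{a_{i_t}\cdot Qa_{i_t}}+o(1). \tag{7}$$

*Proof.* Translate so that $W^*=0$. Since $W^t\to0$, (N1) gives a $t_0$ such that $V^t\in F$ for $t\ge t_0$. If an iterate after $t_0$ lies in $F$, so do all later ones.

Otherwise $h_t>0$ and $0<\lambda^t<1$ for all $t\ge t_0$. Then $m\ge1$, since the line search towards $V^t=W^*$ would give $\lambda^t=1$. The index $i_t$ minimizes $a_i\cdot g^t$, so it is greedy. Write $a=a_{i_t}$. From (2),

$$h_{t+1}=(1-\lambda^t)h_t,\qquad Z^{t+1}=Z^t+\mu_ta. \tag{8}$$

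Let $\epsilon_t=\|W^t\|\,\|Z^t\|$. Taylor's formula gives $g^t=\pi HZ^t+O(\epsilon_t)$. By (8), $Z^t$ stays in $Z^{t_0}+E$, which $\pi H$ maps bijectively onto $E$. Since $W^t\to0$, we get $\|Z^t\|=O(1+\|g^t\|)$, and so $\epsilon_t=o(1+\|g^t\|)$.

The line search gives $\nabla f(W^{t+1})\cdot(a-W^{t+1})=0$, that is,

$$a\cdot g^{t+1}=\nabla f(W^{t+1})\cdot Z^{t+1}=1+O(\epsilon_{t+1}). \tag{9}$$

Also $g^{t+1}=g^t+\mu_tQa+O(\epsilon_t+\epsilon_{t+1})$ by (8). Together these yield

$$\mu_t=\frac{r_{i_t}(g^t)}{a\cdot Qa}+O(\epsilon_t+\epsilon_{t+1}),\qquad g^{t+1}=T_{i_t}(g^t)+O(\epsilon_t+\epsilon_{t+1}).$$

The last relation implies $\|g^{t+1}\|=O(1+\|g^t\|)$, and then (4). By Proposition 1, $g^t$ is bounded. Hence $\epsilon_t\to0$, which gives (7). □

We can now state the main result.

**Theorem 2.** *Let $P\subset\mathbb R^d$ be any polytope, let $f_0$ be any convex $C^3$ function, possibly zero, and put*

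$$f(W)=f_0(W)+\tfrac12W\cdot AW+v\cdot W .$$

*Conditions (N1)–(N3) hold for almost every pair $(A,v)$ with $A$ symmetric positive definite. When they hold, there are finitely many cycles of vertices of $F$, each with a constant $\gamma>0$, such that every FW sequence satisfies one of the following.*

1. *For all large $t$, $W^t\in F$, and $W^t\to W^*$ linearly.*

2. *The vertices $V^t$ eventually repeat one of the cycles. If $p$ is its length, then $t(W^t-W^*)$ converges along each residue class modulo $p$, and*
$$t\,\big(f(W^t)-f(W^*)\big)\to\gamma .$$
*Moreover, with $\Lambda_t=\prod_{s=t}^{t+p-1}(1-\lambda^s)$, the point*
$$\hat W^t=\frac{W^{t+p}-\Lambda_tW^t}{1-\Lambda_t}$$
*lies in $F$ for large $t$ and satisfies $\|\hat W^t-W^*\|=O(t^{-2})$ and $f(\hat W^t)-f(W^*)=O(t^{-4})$.*

*In both cases the coefficients $\alpha^t$ converge.*

Since $F$ is a face, the second case occurs whenever $W^0\notin F$ and no step has $\lambda^t=1$.

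*Proof.* We begin with genericity. For each face $F$, consider the triples $(A,W^*,n)$ with $W^*$ in the relative interior of $F$ and $n\in E^\perp$. The map

$$(A,W^*,n)\mapsto\big(A,\ n-\nabla f_0(W^*)-AW^*\big)$$

is $C^1$ between spaces of equal dimension, so it sends null sets to null sets. Every $(A,v)$ is the image of the triple given by its minimizer and $n=\nabla f(W^*)$.

If (N1) fails, then $n$ lies in one of finitely many proper subspaces of $E^\perp$. If (N2) fails, then $W^*$ lies in a null subset of $F$. For each remaining $W^*$, Proposition 5 shows that (N3) fails only for a null set of matrices $A$. Hence the exceptional triples, and with them the exceptional pairs $(A,v)$, form a null set.

Now assume (N1)–(N3). If the iterates end up in $F$, the algorithm becomes FW on $F$ with a relatively interior minimizer, and converges linearly. Either it stops, or the $\lambda^t$ decay geometrically because $\|V^t-W^t\|$ stays away from zero. So $\alpha^t$ converges.

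Otherwise Proposition 6 and Theorem 1 apply, and $i_t$ eventually repeats one of finitely many cycles. By (7), $Z^t$ and $\mu_t$ converge along each residue class $j$ modulo $p$. The limits $\bar\mu_j$ of $\mu_t$ are positive by (H1), and depend only on the cycle. Summing the $\mu_t$ gives

$$t\,h_t\to\gamma=p\Big/\sum_j\bar\mu_j .$$

The two limits in case 2 follow, since $W^t-W^*=h_tZ^t$ and $f(W^t)-f(W^*)=h_t+O(h_t^2)$. Each step adds $\mu_t$ to the entry of $\alpha^t/h_t$ that corresponds to $V^t$, and leaves the other entries unchanged. So $\alpha^t$ converges too.

Finally, take $W^*=0$ again. By (8),

$$\hat W^t=\frac{\sum_s\mu_sV^s}{\sum_s\mu_s}=\frac{Z^{t+p}-Z^t}{\sum_s\mu_s}, \tag{10}$$

with sums over $t\le s<t+p$. In particular $\hat W^t\in F$.

One step sends $(Z,h)$ to $Z'=Z+\mu a$ and $h'=h/(1+\mu h)$. By (9), $\mu$ solves

$$\int_0^1a\cdot\nabla^2f(\tau h'Z')Z'\,d\tau=\nabla f(h'Z')\cdot Z' .$$

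Both sides are $C^1$ in $(Z,h,\mu)$. At $h=0$ their difference has derivative $a\cdot Qa>0$ with respect to $\mu$. By the implicit function theorem, along each residue class we have $Z^{t+p}=\Psi(Z^t,h_t)$ for large $t$, where $\Psi$ is $C^1$ near the limit point.

On $Z^{t_0}+E$, the map $\Psi(\cdot,0)$ is conjugate by $\pi H$ to the composition of the projections of the cycle, which is a strict contraction. In a suitable norm, therefore,

$$\|Z^{t+2p}-Z^{t+p}\|\le\theta\|Z^{t+p}-Z^t\|+C|h_{t+p}-h_t|$$

with $\theta<1$. Since $h_{t+p}-h_t=O(t^{-2})$, we get $Z^{t+p}-Z^t=O(t^{-2})$, and (10) gives $\hat W^t=O(t^{-2})$. The bound on $f(\hat W^t)$ follows because $\nabla f(W^*)$ is orthogonal to $E$. □

**Corollary 1.** *Fix any two-class sample. Translate its positive class by $u$, and then apply an invertible matrix $B$ to all patterns. For almost every $(B,u)$, Gilbert's algorithm on the resulting sample satisfies the conclusions of Theorem 2, and $W_+^t$ and $W_-^t$ both converge. The same holds for almost every sample.*

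*Proof.* The algorithm on the transformed sample is FW on the original $P$ with $f(W)=\frac12\|B(W+u)\|^2$. Conditions (N1)–(N3) are invariant under this change of variables. The map $(B,u)\mapsto(B^TB,B^TBu)$ is a submersion, so the exceptional $(B,u)$ form a null set. The points $W_\pm^t$ are linear functions of $\alpha^t$, so they converge. Each $(B,u)$ acts on samples as an invertible affine map, and Fubini's theorem gives the last claim. □

These transformations preserve parallel faces, so the corollary also covers samples whose closest pair is not unique.

### 3.3 Periodicity of SMO

We now assume that $C_+$ and $C_-$ intersect. Discarding a null set of samples, we also assume that the vectors $X_i-X_j$ along the edges of any forest on $\{1,\dots,N\}$ with at most $d$ edges are independent. Patterns on a common hyperplane are then affinely independent, so the two classes cannot be weakly separated. Thus $0$ is interior to $C_+-C_-$, and $N\ge d+2$.

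**Proposition 7.** *The SMO weight vectors are bounded, and $\sum_i\alpha_i^t\to\infty$. If $N=d+2$, only finitely many steps are clipped.*

*Proof.* Every positive pattern is eligible as $L$ and every negative one as $U$. Hence $\tilde\Delta^t\ge2+c\|W^t\|$. Since $\mu\|X_L-X_U\|^2\le\tilde\Delta^t$,

$$\|W^{t+1}\|^2-\|W^t\|^2\le\mu\big(2(y_L-y_U)-\tilde\Delta^t\big)\le\mu\,(2-c\|W^t\|).$$

So the norm can only grow inside a fixed ball, where the steps are bounded. Thus $W^t$ is bounded.

A clipped step replaces two of the numbers $y_i\alpha_i$ by zero and their sum. Successive clipped steps can therefore reach only finitely many vectors $\alpha$, and none of them twice. So infinitely many steps are unclipped, and each lowers $\tilde{\mathcal D}$ by at least $2/D^2$. It follows that $\sum_i\alpha_i^t\ge-\tilde{\mathcal D}(\alpha^t)\to\infty$.

If $N=d+2$, the kernel of $\alpha\mapsto(\sum\alpha_iy_iX_i,\sum\alpha_iy_i)$ is a line. It is spanned by the coefficients of a common point of the hulls, which are all positive because any $d+1$ patterns are affinely independent. As $\alpha^t$ stays within bounded distance of this line, every $\alpha_i^t$ tends to infinity. □

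**Theorem 3.** *For almost every non-separable sample, every SMO sequence with finitely many clipped steps has eventually periodic working pairs. Its weight vectors converge linearly to a periodic orbit, and $\alpha^t/t$ converges to a positive multiple of the coefficients of a point in $C_+\cap C_-$. For $N=d+2$ this holds for every SMO sequence.*

*Proof.* After the last clipped step the support of $\alpha^t$ can only grow, so it is eventually a fixed set $J$. All later working pairs lie in $J$. Let $I$ consist of the ordered pairs $(L,U)$ of distinct elements of $J$, in lexicographic order, with $a=X_L-X_U$ and $b=y_L-y_U$. From then on $W^t$ follows (4) with $Q=\mathrm{Id}$, with no error term, and with greedy indices.

We check the hypotheses. If the vectors of a set of pairs do not span $\mathbb R^d$, a spanning forest of these pairs has fewer than $d$ edges. Its equations can be solved, and they imply the others by telescoping. This is (H2).

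The set $I$ is inconsistent, since otherwise the squared distance to a common zero would fall by at least $4/D^2$ at every step. So its vectors $a$ span $\mathbb R^d$. Its residuals come in opposite pairs, and (H1) follows.

Replacing the patterns $X_i$ by $BX_i$ amounts to taking $Q=B^TB$ and $g=B^TW$. By Proposition 5 and Fubini's theorem, for almost every sample $\mathrm{Id}$ is regular for all the finitely many systems that can arise. Theorem 1 now gives periodicity, and the convergence is linear because there is no error term.

The increments of $\alpha^t$ are then asymptotically periodic, so $\alpha^t/t$ has a limit $\bar\alpha\ge0$. Since $W^t$ is bounded, $\sum\bar\alpha_iy_iX_i=0$. Also $\sum\bar\alpha_iy_i=0$, and the decrease of $\tilde{\mathcal D}$ gives $\sum\bar\alpha_i\ge2/D^2$. □

### 3.4 Aperiodicity of GSK

In GSK each hull has its own height above its optimal face. The ratio of the two heights varies slowly, and it can oscillate forever.

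**Theorem 4.** *There is a nonempty open set of pairs, each formed by a separable six-pattern sample in $\mathbb R^3$ and initial coefficients, on which GSK updates the two classes in alternating blocks whose lengths tend to infinity. On this set the selected patterns are never eventually periodic.*

*Proof.* Let $n$ be the vertical unit vector, and let $u,v$ be horizontal vectors with $\|u\|^2=1$, $u\cdot v=1/4$ and $\|v\|^2=1/12$. Take the positive patterns $n+u,\ n-u,\ 2n$ and the negative patterns $-v,\ 5v,\ -n$. The closest points $W_+^*=n$ and $W_-^*=0$ are interior to two skew edges.

This configuration persists for nearby samples. For them, let $u$ be the vector from $W_+^*$ to the first positive pattern, and $v$ the vector from the first negative pattern to $W_-^*$. The quantities

$$h_\pm=\pm W^*\cdot(W_\pm-W_\pm^*),\qquad x_+=u\cdot W,\qquad x_-=v\cdot W$$

are affine coordinates for $(W_+,W_-)$ that vanish at the solution. We work where $s=h_++h_-$ is small and $|x_\pm|\le10s$. We write $\approx$ for equality up to $\varepsilon s$, where $\varepsilon$ can be made arbitrarily small by shrinking $s$ and the perturbation of the sample.

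The gaps of the four edge patterns are, in the order listed,

$$\approx\ (h_+-x_+,\ \ h_++x_+,\ \ h_--x_-,\ \ h_-+5x_-),$$

and the other two gaps are negative. So every step has $\lambda=\Theta(s)$. It makes the gap of its own pattern zero, and multiplies the height of its class by $1-\lambda$.

In the unperturbed sample, $v-u/4$ is orthogonal to the positive triangle and $u-3v$ to the negative one. In each block below the total displacement is $O(s)$. Hence, up to $\approx$, the quantity $x_--x_+/4$ is constant during a block of positive updates, and $x_+-3x_-$ is constant during a block of negative ones.

Call a state a *switch* with heights $(h_+,h_-)=(a,b)$ if $x_+\approx-a$, $x_-\approx b-2a$, and the third edge pattern is selected. Start at a switch with $a/b$ close to $5/7$. Such states include an open set.

A negative block begins, with $x_+-3x_-\approx\zeta=5a-3b$. Writing $h=h_-$, the gaps after a step with the third or the fourth pattern are, respectively,

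$$\approx(a-\zeta-3h,\ a+\zeta+3h,\ 0,\ 6h),\qquad\approx(a-\zeta+\tfrac35h,\ a+\zeta-\tfrac35h,\ \tfrac65h,\ 0).$$

In units where $(a,b,\zeta)$ is close to $(5,7,4)$, these two patterns alternate while $h$ falls from about 7 to about 5. The only comparison that changes is that of $\frac65h$ with $a+\zeta-\frac35h$. So the block ends at

$$h_-=b'\approx\tfrac13(10a-5b),\qquad x_+\approx\tfrac65b'-a,\qquad x_-\approx-\tfrac15b',$$

and the second pattern is selected.

A positive block follows, with $x_--x_+/4\approx\zeta'=a/4-b'/2$. Writing $h=h_+$, the gaps after a step with the second or the first pattern are

$$\approx(2h,\ 0,\ b'-\zeta'+\tfrac14h,\ b'+5\zeta'-\tfrac54h),\qquad\approx(0,\ 2h,\ b'-\zeta'-\tfrac14h,\ b'+5\zeta'+\tfrac54h).$$

Now $(b',\zeta')$ is close to $(5,-5/4)$, and these two patterns alternate while $h$ falls from about 5 to about $25/7$. The only comparison that changes is that of $2h$ with $b'-\zeta'+h/4$. So the block ends at a new switch with heights $(a',b')$, where $a'\approx(6b'-a)/7$. All the states visited stay in the region $|x_\pm|\le10s$.

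Up to an arbitrarily small error, the ratio $r=a/b$ has been replaced by

$$\frac67-\frac{3r}{35(2r-1)} .$$

This map fixes $5/7$ and has derivative $7/15$ there. A small closed interval around $5/7$ is therefore mapped into its interior, also in the presence of the errors, and the argument repeats forever. Each round multiplies $s$ by about $5/7$, and each block lasts $\Theta(1/s)$ steps. □

## 4 Conclusions and Further Work

We have shown that the zigzag of the Gilbert and Frank–Wolfe algorithms ends in a cycle on every polytope, outside a null set of objectives. The cycle determines the constant in the $1/t$ rate and the limit of the coefficients. Averaging over it reduces the error to $O(t^{-4})$, which gives a rigorous counterpart to heuristics such as those of [9, 10]. The same framework gives limit cycles for SMO on non-separable samples, whereas GSK can be aperiodic on open sets of data.

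The proof gives no bound on the period or on the time needed to reach the cycle, and it does not describe the exceptional objectives. For SMO with $N>d+2$ we have not treated sequences with infinitely many clipped steps. Finally, MDM and SMO on separable samples lead to consistent systems, where (H1) fails. Whether their working pairs are typically periodic is not settled here.
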